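# NO FALSE MINIMA IN THE OPTIMAL CONTROL/DUAL APPROACH TO A NONHOMOGENEOUS DAM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar dam problem is treated as a shape optimization problem. The cost measures the flux defect in the energy norm, and the seepage constraint is imposed in integrated form. For a dam with a horizontal base, Lipschitz faces and any bounded measurable, symmetric, uniformly positive permeability, we prove that a measurable shape of finite positive cost can always be improved by a change of arbitrarily small area. A smooth regularization of the cost has exactly one stationary point. Convergence results for descent methods with arbitrary initial guesses follow.

## 1. Introduction

Consider a dam with permeability $K$ which holds back water at the level $y_1$ and discharges into water at a lower level $y_2$. The wet region $\Omega(\varphi)$, its free boundary $\Gamma(\varphi)$ and the piezometric head $u$ are sought from

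$$(1.1)\qquad\begin{cases}\nabla\cdot(K\nabla u)=0&\text{in }\Omega(\varphi),\\ u=y_i&\text{on }\Gamma_i,\ i=1,2,\\ u=y&\text{on }\Gamma(\varphi)\cup\Gamma_\sigma(\varphi),\\ K\nabla u\cdot\nu=0&\text{on }\Gamma(\varphi)\cup\Gamma_0,\\ K\nabla u\cdot\nu\le0&\text{on }\Gamma_\sigma(\varphi).\end{cases}$$

Here $\Gamma_0$ is the base, $\Gamma_1,\Gamma_2$ are the submerged faces and $\Gamma_\sigma(\varphi)$ is the seepage face. The homogeneous rectangular dam was solved by Baiocchi [3], and variable permeabilities were studied in [4], [8]. Challal and Lyaghfouri [10] obtained existence, uniqueness and a continuous free boundary for a stream function formulation, with no monotonicity of $K$. As in (1.1), we put no sign condition on the pressure $u-y$. The model is therefore not in general that of [1], [7], which admits unsaturated flow.

Following Begis and Glowinski [5], Haslinger, Hoffmann and Mäkinen [16] solve (1.1) by minimizing a cost over trial domains. Their cost is a dual norm of the flux through the trial boundary, a functional of Kohn–Vogelius type [19]. It is not convex, so the method is reliable only if it has no local minima of positive value. They prove that stationary points have zero cost when $K$ is the identity, the boundary is a graph without vertical tangents and the states are smooth. For the nonhomogeneous dams at which the method is aimed, they recommend checking the computed flow graphically.

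We know of no later result that closes this gap. For related Bernoulli problems, [12] and [15] analyse the shape Hessian at the solution, which gives local information. The convergence theory of shape descent in [11] concerns convergence to stationarity. There is also a reason to expect false minima. We shall see that the cost is, up to linear terms, a vectorial Alt–Caffarelli functional [9] with rough coefficients. In heterogeneous media the free boundary of the scalar Alt–Caffarelli functional is pinned at many local minimizers [13].

We show that the dam problem has no such pinning, whatever the heterogeneity. The dam is planar, with a horizontal base and Lipschitz faces, and $K$ is any bounded measurable, symmetric, uniformly positive matrix. We measure the flux defect in the energy norm of $K$. We impose the last condition of (1.1) in integrated form: the net outflow above each point of the downstream face is nonnegative. Then every measurable shape of finite positive cost can be improved on a set of arbitrarily small area. For Lipschitz domains $\Omega(\varphi)$ this set can be taken arbitrarily close to $\partial\Omega(\varphi)$. Moreover, every admissible state is joined to a solution by a continuum of states whose defect nowhere exceeds the initial one.

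For rough $K$ the cost need not have a shape derivative, so the argument of [16] is not available. We smooth the characteristic function of the wet region, in the spirit of [7], but as a function of the pressure and the stream function together. The defect becomes a semilinear Beltrami operator. Its linearizations are invertible by the similarity principle of Bers and Nirenberg [6] and a count of zeros; see [21] for quasiconformal methods in seepage and [17] for a similar count in geometry. A truncation of Lewy–Stampacchia type [20] shows that the multiplier of the constraint is bounded pointwise by the defect, so that it can be absorbed into the linearized operator. This remains true when the cost carries a weight. Weights, combined with the localization device of Kohn and Sternberg [18], let us remove the smoothing without any regularity theory for the free boundary.

## 2. Setting of the problem

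Let $0\le y_2<y_1$, let $a<b$ be Lipschitz functions on $[0,y_1]$, and let

$$D=\{(x,y)\mid 0<y<y_1,\ a(y)<x<b(y)\}.$$

Up to their end points, $\partial D$ consists of the following open arcs: the base $\Gamma_0$, the crest $\Gamma_3$, the upstream face $\Gamma_1$, and the parts $\Gamma_2$ and $S$ of the downstream face below and above the level $y_2$. Let $A$ be the upper end of $\Gamma_1$. The matrix $K$ is symmetric and measurable, and $\Lambda^{-1}I\le K\le\Lambda I$ in $D$.

We write $e=(0,1)$, $\nabla^\perp\psi=(-\psi_y,\psi_x)$, $|f|_K^2=Kf\cdot f$ and $(f,g)_K=\int Kf\cdot g$. With $K^*=K/\det K$ one has $|\nabla^\perp\psi|_{K^{-1}}=|\nabla\psi|_{K^*}$. Integrals without a domain are over $D$, and $\|\cdot\|_0$, $\|\cdot\|_1$ are the norms of $L^2(D)$, $H^1(D)$. Sets are identified up to null sets. Put

$$X=\{P\in H^1(D)\mid P=0\text{ on }\Gamma_1\cup\Gamma_2\cup S\},$$
$$Y=\{\Psi\in H^1(D)\mid \Psi=0\text{ on }\Gamma_3,\ \Psi\text{ is constant on }\Gamma_0\},\qquad H=X\times Y,$$

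and denote the value of $\Psi$ on $\Gamma_0$ by $Q(\Psi)$. For $0\le\varepsilon\le\varepsilon_0=\min(b-a)$ let

$$\mathcal A_\varepsilon=\{U=(p,\psi)\in H^1(D)\times Y\mid p=y_1+\varepsilon-y\text{ on }\Gamma_1,\ p=(y_2-y)^+\text{ on }\Gamma_2\cup S\},$$
$$\mathcal K_\varepsilon=\{U\in\mathcal A_\varepsilon\mid\psi\ge0\}.$$

Here $p=u-y$ is a pressure and $\psi$ a stream function. The index $\varepsilon$ is omitted when it is zero. For $P\in X$, $\Psi\in Y$ and $U\in\mathcal A_\varepsilon$, Green's formula gives

$$(2.1)\qquad\int\nabla P\cdot\nabla^\perp\Psi=0,\qquad\int(\nabla p+e)\cdot\nabla^\perp\Psi=-(y_1+\varepsilon-y_2)Q(\Psi)+\int_S\Psi\,dy,$$

where integrals along a face are taken upwards.

**Definition 2.1.** The *cost* of a measurable set $\Omega\subset D$ is

$$F(\Omega)=\inf\Big\{\frac12\int_\Omega|\nabla p+e+K^{-1}\nabla^\perp\psi|_K^2\ \Big|\ U\in\mathcal K,\ U=0\text{ a.e. in }D\setminus\Omega\Big\},$$

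with $\inf\emptyset=\infty$. By (P) we denote the problem of minimizing $F$.

By (2.1), the quantity to be minimized equals $q(U)+\int_\Omega\kappa$, where $\kappa=\frac12Ke\cdot e$ and

$$(2.2)\qquad q(U)=\int\Big(\frac12|\nabla p|_K^2+Ke\cdot\nabla p+\frac12|\nabla\psi|^2_{K^*}\Big)-(y_1-y_2)Q(\psi)+\int_S\psi\,dy.$$

The functional $q$ is continuous, coercive and strictly convex on $\mathcal K$. If $F(\Omega)<\infty$, the infimum is therefore attained at a unique $U(\Omega)$. For $U\in\mathcal K$ we put $\Omega_U=\{U\ne0\}$ and introduce the *defect*, its density and its integral:

$$r(U)=\nabla p+1_{\Omega_U}e+K^{-1}\nabla^\perp\psi,\qquad\rho(U)=\frac12|r(U)|_K^2,\qquad G(U)=\int\rho(U).$$

The defect vanishes a.e. outside $\Omega_U$, and

$$(2.3)\qquad G(U)=q(U)+\int_{\Omega_U}\kappa\ \ge\ F(\Omega_U).$$

**Remark 2.1.** By $\Omega(\varphi)$ we mean a Lipschitz domain cut off from $D$, on the side of the base, by an arc $\Gamma(\varphi)$ which joins $A$ to a point of $S$ and otherwise lies in $D$. For such a domain $p$ and $\psi$ decouple in (2.2). The optimal $u=p+y$ solves the state problem of [16], which is (1.1) without the flux conditions on $\Gamma(\varphi)\cup\Gamma_\sigma(\varphi)$. Thus $2F(\Omega(\varphi))$ is the squared distance, in the $K^{-1}$-weighted $L^2$-norm, from the Darcy velocity $-K\nabla u$ to the fields $\nabla^\perp\psi$ with $\psi\ge0$. These fields are divergence free and have no flux through $\Gamma_0\cup\Gamma(\varphi)$. Without the weight and the sign condition, this is the functional $F$ of [16].

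The value of $\psi$ at a point of $\Gamma_\sigma(\varphi)$ is the net outflow above that point. The sign condition is needed only there: if $\psi\ge0$ on $S$, replacing $\psi$ by $\psi^+$ lowers $q$, unless $\psi\ge0$ already. It is thus the integrated state constraint, imposed on the comparison field.

**Definition 2.2.** A pair $U\in\mathcal K$ with $r(U)=0$ is called a *solution of the dam problem*.

**Remark 2.2.** We have $F(\Omega)=0$ if and only if $\Omega=\Omega_U$ for a solution $U$. For a solution, the field $-1_\Omega K\nabla u=\nabla^\perp\psi$ is divergence free in $D$ and has no flux through the base and the crest, while $u=y$ outside $\Omega$. Lemma 4.2 shows that $u=y$ on the crest as well. This is the weak form of (1.1) with the integrated seepage condition. Conversely, a weak solution of (1.1) on a domain $\Omega(\varphi)$ has $\psi\ge0$ on $S$. Replacing $\psi$ by $\psi^+$ cannot make the cost negative, so $\psi\ge0$ in $D$, and we obtain a solution in the sense of Definition 2.2.

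The main results of the paper are the next two theorems.

**Theorem 2.1.** *For every nonnegative $f\in L^1(D)$, the set*

$$Z_f=\{U\in\mathcal K\mid\rho(U)\le f\text{ a.e. in }D\}$$

*is nonempty, compact and connected in $L^2(D)^2$. In particular this holds for the set $Z_0$ of solutions, and all sublevel sets $\{G\le c\}$, $c\ge0$, are connected.*

**Theorem 2.2.** *Let $0<F(\Omega)<\infty$ and $\delta>0$.*

(i) *There is a measurable $\Omega'\subset D$ with $|\Omega\triangle\Omega'|<\delta$ and $F(\Omega')<F(\Omega)$.*

(ii) *If $\Omega=\Omega(\varphi)$, one can require in addition that $\Omega\triangle\Omega'$ lie within distance $\delta$ of $\partial\Omega$.*

The proofs are given in Section 4. They rely on the regularized problem of Section 3.

## 3. Optimality conditions for a regularized problem

Fix $\beta\in C^\infty(\mathbb R^2)$ with $0\le\beta\le1$, $\beta(0)=0$ and $\beta=1$ outside the unit disc. For $0<\varepsilon\le\varepsilon_0$ and $U\in\mathcal A_\varepsilon$ put $\beta_\varepsilon(U)=\beta(U/\varepsilon)$ and

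$$r_\varepsilon(U)=\nabla p+\beta_\varepsilon(U)e+K^{-1}\nabla^\perp\psi,\qquad\rho_\varepsilon(U)=\frac12|r_\varepsilon(U)|^2_K,\qquad G_\varepsilon(U)=\int\rho_\varepsilon(U).$$

The problem $(\mathrm P_\varepsilon)$ is to minimize $G_\varepsilon$ on $\mathcal K_\varepsilon$. The upstream level has been raised by $\varepsilon$ so that $\beta_\varepsilon(U)=1$ on $\Gamma_1$. Constants in this section may depend on $\varepsilon$.

For a bounded measurable $2\times2$ matrix field $B$ and $V=(P,\Psi)\in H$, let

$$L_BV=\nabla P+K^{-1}\nabla^\perp\Psi+BV.$$

Since $H^1$ is compactly embedded in $L^4$, the map $r_\varepsilon:\mathcal A_\varepsilon\to L^2(D)^2$ is weakly sequentially continuous and has the Lipschitz continuous derivative

$$r_\varepsilon'(U)V=L_0V+(\nabla\beta_\varepsilon(U)\cdot V)e.$$

**Definition 3.1.** A *weight* is a positive Lipschitz function $w$ on $\overline D$ with $w=1$ on $\partial D$. We call $U\in\mathcal K_\varepsilon$ *$w$-stationary* if

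$$(3.1)\qquad\big(w\,r_\varepsilon(U),\,r_\varepsilon'(U)(W-U)\big)_K\ge0\qquad\forall W\in\mathcal K_\varepsilon.$$

For $w=1$ this is the first order optimality condition of $(\mathrm P_\varepsilon)$.

**Theorem 3.1.** *There is exactly one $U_\varepsilon\in\mathcal A_\varepsilon$ with $r_\varepsilon(U_\varepsilon)=0$, and it belongs to $\mathcal K_\varepsilon$. For every weight $w$, it is the only $w$-stationary point.*

We need two lemmas and two classical facts [2, Chapters 3 and 5]. Let $\mu$ be measurable on a disc, with $|\mu|\le k<1$.

* (B1) If $h\in L^4$, then $s_{\bar z}=\mu s_z+h$ has a solution in $W^{1,m}$ for some $m>2$. This solution is continuous.
* (B2) An $H^1_{\rm loc}$ solution of $s_{\bar z}=\mu s_z$ is a holomorphic function of a quasiconformal homeomorphism. It is continuous. If it is not constant, its Jacobian is positive a.e. and its zeros are isolated and have positive index.

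**Lemma 3.1.** *For every bounded $B$, the operator $L_B:H\to L^2(D)^2$ is an isomorphism. The norm of its inverse is bounded uniformly for $\|B\|_\infty\le M$.*

*Proof:* By (2.1), the two terms of $L_0V$ are orthogonal for $(\cdot,\cdot)_K$, so $\|V\|_1\le C\|L_0V\|_0$. If $f$ is orthogonal to $\nabla X$, then $Kf=\nabla^\perp\Psi$ with $\Psi$ constant on $\Gamma_0$ and on $\Gamma_3$. Hence $L_0$ is onto. As $L_B-L_0$ is compact, $L_B$ is an isomorphism as soon as it is injective.

Let $L_BV=0$. Expanding $|L_0V|_K^2=|BV|_K^2$ and using $\nabla P\cdot\nabla^\perp\Psi=-\det\nabla V$, we get

$$(3.2)\qquad|\nabla V|^2\le C_1\det\nabla V+C_2|V|^2 .$$

An orientation preserving bi-Lipschitz change of variables alters only the constants. We may therefore take $D=(0,1)^2$, with $P=0$ on $x=0$ and $x=1$, $\Psi=0$ on $y=1$, and $\Psi=c$ on $y=0$.

Extend $V$ to the plane by repeated reflection. When the argument is reflected in a side of the square, reflect the value in the line which contains the boundary values on that side. For instance,

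$$V(-x,y)=(-P,\Psi)(x,y),\quad V(x,2-y)=(P,-\Psi)(x,y),\quad V(x,-y)=(P,2c-\Psi)(x,y).$$

The extension lies in $H^1_{\rm loc}(\mathbb R^2)$ and is $2$-periodic in $x$. The reflections preserve $|\nabla V|$ and $\det\nabla V$. Identify $V$ with $P+i\Psi$, so that $|\nabla V|^2=2|V_z|^2+2|V_{\bar z}|^2$ and $\det\nabla V=|V_z|^2-|V_{\bar z}|^2$. Then (3.2) yields

$$V_{\bar z}=\mu V_z+h,\qquad|\mu|\le k<1,\qquad h\in L^4_{\rm loc}(\mathbb R^2).$$

Moreover $|h|\le C|V|$ in the strip $0<y<2$, and in the whole plane if $c=0$.

By (B1) and (B2), $V$ is continuous. In particular $V(0,1)=0$. On a disc where $|h|\le C|V|$, let $s$ be given by (B1) for the right-hand side $h/V$, taken as zero where $V=0$. Then $e^{-s}V$ solves the homogeneous equation. Thus, in the strip (in the plane if $c=0$), either $V\equiv0$ or the zeros of $V$ are isolated and have positive index.

Suppose $c\neq0$. Then $\Psi=c$ on $y=0$ and $\Psi=-c$ on $y=2$, so $V$ has winding number zero on both boundary circles of the cylinder $(\mathbb R/2\mathbb Z)\times[0,2]$. The indices of its zeros add up to zero, which contradicts $V(0,1)=0$. Hence $c=0$ and $V$ is doubly periodic. The same count on the torus gives $V\equiv0$.

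Finally, suppose that $\|B_n\|_\infty\le M$, $\|V_n\|_1=1$ and $L_{B_n}V_n\to0$. Along a subsequence, $B_n\rightharpoonup B$ weakly-$*$, and $V_n\to V$ weakly in $H$ and strongly in $L^2$. Then $L_BV=0$, so $V=0$ and $L_0V_n\to0$, a contradiction. ∎

For $U,W\in\mathcal A_\varepsilon$ we have $r_\varepsilon(U)-r_\varepsilon(W)=L_B(U-W)$ with $\|B\|_\infty\le C/\varepsilon$. Consequently

$$(3.3)\qquad\|U-W\|_1\le C\|r_\varepsilon(U)-r_\varepsilon(W)\|_0 .$$

**Lemma 3.2.** *Let $U$ be $w$-stationary, $r=r_\varepsilon(U)$ and $\ell(\Psi)=\big(wr,r'_\varepsilon(U)(0,\Psi)\big)_K$. Then*

$$|\ell(\Psi)|\le C\int|r|\,|\Psi|\qquad\forall\Psi\in Y.$$

*Proof:* By truncation and splitting into positive and negative parts, it is enough to treat a bounded $\Psi\ge0$. Then $\ell(\Psi)\ge0$ by (3.1). For $t>0$ put $\theta=(1-\psi/t)^+$. The function $(1-\theta)\Psi$ lies in $Y$ and is bounded by a multiple of $\psi$. It is therefore an admissible variation with either sign, and $\ell(\Psi)=\ell(\theta\Psi)$.

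Let $g=w\theta\Psi$. Then $g\in Y$, $g\ge0$ and

$$\ell(\theta\Psi)=\int r\cdot\nabla^\perp g+\int\theta\Psi\big(w\,\partial_\psi\beta_\varepsilon(U)\,Kr\cdot e-r\cdot\nabla^\perp w\big).$$

The last integral is at most $C\int|r|\Psi$. Write $\bar\beta=\beta_\varepsilon(U)\in H^1(D)$ and split the first one:

$$\int r\cdot\nabla^\perp g=\int(\nabla p+e)\cdot\nabla^\perp g-\int(1-\bar\beta)g_x+\int K^*\nabla\psi\cdot\nabla g=I_1+I_2+I_3 .$$

By (2.1), $I_1\le\int_Sg\,dy$. Since $\bar\beta=1$ on $\Gamma_1$ and $\bar\beta\le1$ on $\Gamma_2$, integration in $x$ gives

$$I_2\le-\int_S(1-\bar\beta)g\,dy-\int g\,\bar\beta_x .$$

On $S$ we have $p=0$, so $\bar\beta\theta\le Ct$ there. As $t\to0$, $\theta$ tends to the characteristic function of $\{\psi=0\}$. Almost everywhere on this set $\nabla\psi=0$. There $p_x$ is the first component of $r$, and hence $|\bar\beta_x|\le C|r|$. It follows that

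$$\limsup_{t\to0}\,(I_1+I_2)\le C\int|r|\Psi .$$

Lastly,

$$(3.4)\qquad I_3=\int\theta K^*\nabla\psi\cdot\nabla(w\Psi)-\frac1t\int_{\{\psi<t\}}w\Psi|\nabla\psi|^2_{K^*}.$$

The first term tends to zero and the second is nonpositive. Letting $t\to0$ completes the proof. ∎

*Proof of Theorem 3.1:* Let $U$ be $w$-stationary. By Lemma 3.2 and the Hahn–Banach theorem in $L^1(|r|\,dx\,dy)$, there is a bounded $\sigma$ with $\ell(\Psi)=\int\sigma|r|\Psi$ on $Y$. Put $\gamma=\sigma|r|\,r/(w|r|_K^2)$ where $r\ne0$, and $\gamma=0$ elsewhere. This vector field is bounded, and $\ell(\Psi)=(wr,\Psi\gamma)_K$. Variations of $p$ in $X$ are unconstrained, so

$$(wr,L_BV)_K=0\quad\forall V\in H,\qquad\text{where }BV=(\nabla\beta_\varepsilon(U)\cdot V)e-\Psi\gamma .$$

By Lemma 3.1, $L_B$ is onto. Hence $r=0$.

The functional $G_\varepsilon$ is weakly lower semicontinuous, and it is coercive by (3.3). It has a minimizer on $\mathcal K_\varepsilon$, which is $1$-stationary and thus a zero of $r_\varepsilon$. By (3.3) there is no other zero in $\mathcal A_\varepsilon$. ∎

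## 4. Absence of false minima

**Lemma 4.1.** (i) *Let $\varepsilon_n\ge0$, $\varepsilon_n\to0$, $U_n\in\mathcal K_{\varepsilon_n}$, and let $G_{\varepsilon_n}(U_n)$ be bounded. Then a subsequence converges to some $U\in\mathcal K$, weakly in $H^1$, strongly in $L^2$ and a.e., and*

$$\int\xi\rho(U)\le\liminf\int\xi\rho_{\varepsilon_n}(U_n)\qquad\text{for all bounded }\xi\ge0 .$$

(ii) *For $U\in\mathcal K$ put $U^\varepsilon=U+\big((\varepsilon+a(y)-x)^+,0\big)\in\mathcal K_\varepsilon$. As $\varepsilon\to0$, $U^\varepsilon\to U$ in $H^1$ and $\rho_\varepsilon(U^\varepsilon)\to\rho(U)$ in $L^1$.*

*Proof:* The added function in (ii) has a bounded gradient and is supported in a strip of area $O(\varepsilon)$. Also $\beta_\varepsilon(U^\varepsilon)\to1_{\Omega_U}$ pointwise. This proves (ii).

In (i), fix $W\in\mathcal K$. Then $L_0(U_n-W^{\varepsilon_n})$ is bounded in $L^2$, so $U_n$ is bounded in $H^1$ and a subsequence converges as stated. At a.e. point of $\Omega_U$, the coefficient of $e$ in $r_{\varepsilon_n}(U_n)$ equals $1$ for large $n$. Hence $1_{\Omega_U}r_{\varepsilon_n}(U_n)\rightharpoonup r(U)$ in $L^2$, and the inequality follows. ∎

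*Proof of Theorem 2.1:* Lemma 4.1(i), applied to $U_\varepsilon$, gives an element of $Z_0\subset Z_f$. With $\varepsilon_n=0$ it gives the compactness of $Z_f$.

Suppose that $Z_f=Z^1\cup Z^2$ with disjoint nonempty compact sets. Take disjoint closed $L^2$-neighbourhoods $N^1,N^2$ of these sets. Choose nonnegative functions $\xi_j\in C_0^\infty(D)$ such that any $h\in L^1(D)$ with $\int\xi_jh\le0$ for all $j$ is nonpositive. Define

$$J_n(U)=G_{\varepsilon_n}(U)+n\sum_{j=1}^n d_{nj}(U)^2,\qquad d_{nj}(U)=\Big[\int\xi_j\big(\rho_{\varepsilon_n}(U)-f\big)\Big]^+ .$$

By Lemma 4.1(ii) we can take $0<\varepsilon_n<1/n$ so small that, for $i=1,2$, the set $\mathcal K_{\varepsilon_n}\cap N^i$ contains a point with $J_n\le\int f+1$. This set is weakly sequentially closed in $H^1$, and $J_n$ is coercive and weakly lower semicontinuous. So $J_n$ attains its minimum there, at some $W_n^i$.

By Lemma 4.1(i), a subsequence of $W^i_n$ converges in $L^2$ to some $W^i\in\mathcal K\cap N^i$. Since $d_{nj}(W_n^i)\to0$ for each $j$, we have $\int\xi_j(\rho(W^i)-f)\le0$ for all $j$. Thus $W^i\in Z_f\cap N^i=Z^i$.

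For large $n$, therefore, $W_n^i$ is an interior point of $N^i$ and a local minimizer of $J_n$ on $\mathcal K_{\varepsilon_n}$. Its first order optimality condition is (3.1) with the weight

$$w=1+2n\sum_{j=1}^nd_{nj}(W^i_n)\,\xi_j .$$

Theorem 3.1 gives $W_n^1=U_{\varepsilon_n}=W_n^2$, although $N^1\cap N^2=\emptyset$. So $Z_f$ is connected.

The set $\{G\le c\}$ is the union of the $Z_f$ with $\int f\le c$. All of them contain $Z_0$, so the union is connected. ∎

Theorem 2.1 excludes strict local minima of positive value. It remains to exclude plateaus. We begin with the crest, and write $\mathcal K^0=\{U\in\mathcal K\mid p=0\text{ on }\Gamma_3\}$.

**Lemma 4.2.** *If $U\in\mathcal K$ and $r(U)=0$ a.e. near each point of $\Gamma_3$, then $U\in\mathcal K^0$.*

*Proof:* Take $0\le\eta\in C_0^\infty(\Gamma_3)$. Put $g=\eta(x)\big(1-(y_1-y)/s\big)^+$ with $s$ small, and $\theta=(1-\psi/t)^+$. Then $\int r(U)\cdot\nabla^\perp(\theta g)=0$, and we evaluate the three terms of this integral.

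Since $\theta g=g$ on $\partial D$, the first equals $\int_{\Gamma_3}p\eta'\,dx$. Since $\int(\theta g)_x=0$, the second equals $-\int_{\{U=0\}}g_x=O(s)$. The third has a nonpositive upper limit as $t\to0$, as in (3.4). Letting $t\to0$ and then $s\to0$, we find $\int_{\Gamma_3}p\eta'\,dx\ge0$.

Thus $p$ is monotone on $\Gamma_3$. On the two faces $p$ tends to zero at the upper corners, and a function in $H^{1/2}(\partial D)$ has no jumps. So $p$ tends to zero at both ends of $\Gamma_3$, and it vanishes on $\Gamma_3$. ∎

**Lemma 4.3.** *Let $U$ be a local minimizer of $G$ on $\mathcal K$, or on $\mathcal K^0$, with respect to the $L^2$-norm. If $G(U)>0$, then $r(U)\neq0$ a.e. in $\Omega_U$.*

*Proof:* All competitors below belong to $\mathcal K^0$ when $U$ does. Write $r=r(U)$.

*Step 1: $U$ is continuous in $D$.* In a disc $B_s\subset D$ of small radius $s$, replace $p$ and $\psi$ by the solutions of $\nabla\cdot(K\nabla\tilde p)=0$ and $\nabla\cdot(K^*\nabla\tilde\psi)=0$ with the same boundary values. The new pair $\tilde U$ is admissible, and $\|U-\tilde U\|_0\le Cs$. From $G(U)\le G(\tilde U)$, (2.2) and (2.3) we get

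$$\int_{B_s}|\nabla(U-\tilde U)|^2\le Cs^2 .$$

By De Giorgi's theorem, $\int_{B_t}|\nabla\tilde U|^2\le C(t/s)^{2\alpha}\int_{B_s}|\nabla\tilde U|^2$ for $t<s$ and some $\alpha\in(0,1)$. Campanato's iteration and Morrey's lemma [14, Chapter III] now show that $U$ is locally Hölder continuous. In particular $\Omega_U$ is open.

*Step 2: on each component of $\Omega_U$, either $r=0$ a.e. or $r\ne0$ a.e.* For $\xi\in C_0^\infty(\Omega_U)$, the pairs $(p+t\xi,\psi)$ and $(p,(\psi+t\xi)^+)$ vanish outside $\Omega_U$. Taking the positive part does not increase $q$. Hence

$$\nabla\cdot K(\nabla p+e)=0,\qquad\nabla\cdot(K^*\nabla\psi)=0\qquad\text{in }\Omega_U,$$

that is, $\nabla\cdot(Kr)=0$ and $\operatorname{curl}r=0$. Locally $r=\nabla\zeta_1=-K^{-1}\nabla^\perp\zeta_2$. The map $(\zeta_1,\zeta_2)$ satisfies (3.2) with $C_2=0$, and the claim follows from (B2).

*Step 3: traces.* For a component $\omega$, put $U_\omega=(p_\omega,\psi_\omega)=1_\omega U$. Since $U$ is continuous, $U_\omega\in H^1(D)^2$ and $\nabla U_\omega=1_\omega\nabla U$. Also $U=\sum_\omega U_\omega$ in $H^1$. For different components $\min(|U_\omega|,|U_{\omega'}|)=0$, so the trace of $U_\omega$ equals $U$ or $0$ at a.e. boundary point.

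On an arc where $|U|\ge c>0$, the trace of $\min(|U_\omega|,c)$ takes only the values $0$ and $c$. It lies in $H^{1/2}$, so it is constant. Therefore $U_\omega$ equals $U$ on the whole of $\Gamma_1$ or vanishes on the whole of $\Gamma_1$. If $Q(\psi)>0$, the same alternative holds on $\Gamma_1\cup\Gamma_0\cup\Gamma_2$.

In particular $\psi_\omega\in Y$, and $Q(\psi_\omega)$ is $0$ or $Q(\psi)$. If $Q(\psi_\omega)=0$, then $\psi_\omega=0$. Otherwise, by (2.2), the competitor $(p,\psi-t\psi_\omega)$ would lower $G$ for small $t>0$.

*Step 4.* Suppose that $r=0$ on a component $\omega_0$. If $Q(\psi_{\omega_0})=0$, then $\psi=0$ and $p_x=0$ in $\omega_0$, so $p_{\omega_0}$ depends only on $y$ in $D$. It vanishes on $S$, hence on a part of $\Gamma_1$, hence on all of $\Gamma_1$ by Step 3. Then $U_{\omega_0}=0$, which is absurd. So $Q(\psi)>0$ and $U_{\omega_0}=U$ on $\Gamma_1\cup\Gamma_0\cup\Gamma_2$.

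Since $G(U)>0$, there is another component $\omega$, on which $r\not\equiv0$. By Step 3, $\psi_\omega=0$ and $p_\omega\in X$. Thus $p$ has a fixed sign in $\omega$. According to this sign, replace $p_\omega$ by

$$\big((1-t)p_\omega-ty\big)^+\qquad\text{or}\qquad\min\big((1-t)p_\omega+t(y_1-y),\,0\big).$$

The new function belongs to $X$, vanishes outside $\omega$ and tends to $p_\omega$ as $t\to0+$. Where it is not zero, the defect is multiplied by $1-t$. This lowers $G$, a contradiction. So $r$ vanishes on no component, and Step 2 completes the proof. ∎

**Lemma 4.4.** *Let $U\in\mathcal K$ and $G(U)>0$. There are $U_n\in\mathcal K$ such that*

$$G(U_n)<G(U),\qquad U_n\to U\text{ in }H^1,\qquad|\Omega_{U_n}\triangle\Omega_U|\to0 .$$

*If $U$ vanishes near each point of $\Gamma_3$, one can take $U_n\in\mathcal K^0$.*

*Proof:* Let $\mathcal M=\mathcal K$ in the first case and $\mathcal M=\mathcal K^0$ in the second. Put $Z=Z_{\rho(U)}$. Then $Z\subset\mathcal M$, by Lemma 4.2 in the second case.

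Suppose that $U$ minimizes $G$ on the intersection of $\mathcal M$ with an open $L^2$-ball centred at $U$. The set $Z$ is connected and contains both $U$ and the solutions. So the ball contains some $W\in Z$, $W\neq U$. From $\rho(W)\le\rho(U)$ and $G(W)\ge G(U)$ we get $\rho(W)=\rho(U)$. Thus $W$ is also a local minimizer, and Lemma 4.3 gives

$$\Omega_W=\{\rho(W)>0\}=\{\rho(U)>0\}=\Omega_U .$$

Then $q(W)=q(U)$. By strict convexity $G((U+W)/2)<G(U)$, a contradiction.

Hence there are $U_n\in\mathcal M$ with $G(U_n)<G(U)$ and $U_n\to U$ in $L^2$, weakly in $H^1$ and a.e. We have $\liminf1_{\Omega_{U_n}}\ge1_{\Omega_U}$ a.e., so both terms of (2.3) are lower semicontinuous along this sequence. As their sum stays below $G(U)$, both converge to their values at $U$. This gives the two stated convergences. ∎

*Proof of Theorem 2.2:* Let $U=U(\Omega)$.

(i) If $|\Omega\setminus\Omega_U|>0$, remove from $\Omega$ a part of this set of small positive area. Otherwise $G(U)=F(\Omega)$, and we take $\Omega'=\Omega_{U_n}$ with $U_n$ from Lemma 4.4.

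(ii) As in Step 2 above, $\nabla\cdot(K^*\nabla\psi)=0$ in $\Omega$. Also $\psi\not\equiv0$, because $t(1-y/s)^+$ is a better choice than $0$ in (2.2) when $s$ and then $t$ are small. By Harnack's inequality, $\psi>0$ in $\Omega$. So $\Omega_U=\Omega$, and Lemma 4.4 provides a sequence $U_n\in\mathcal K^0$. We modify it away from $\partial\Omega$, first inside $\Omega$ and then outside.

Choose a smooth open set $O\Subset\Omega$ containing all points of $\Omega$ at distance at least $\delta$ from $\partial\Omega$. By Fubini's theorem we can arrange that a subsequence of $\psi_n$ tends to $\psi$ uniformly on $\partial O$. In $O$ replace $\psi_n$ by the solution $\tilde\psi_n$ of $\nabla\cdot(K^*\nabla\tilde\psi_n)=0$ with the same boundary values. By the maximum principle, $\tilde\psi_n\ge c>0$ in $O$ for large $n$. Moreover $d_n=\|\nabla(\psi_n-\tilde\psi_n)\|_0\to0$. The replacement lowers $q$ by at least $cd_n^2$. It enlarges $\Omega_{U_n}$ by an area of at most

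$$|O\cap\{\psi_n=0\}|\le C\int_O|\psi_n-\tilde\psi_n|^4\le Cd_n^4 .$$

For large $n$ it therefore does not increase $G$. Call the new pair $W$. Then $G(W)<F(\Omega)$ and $O\subset\Omega_W$.

Let $N_t$ be the set of points of $D$ at distance greater than $t$ from $\Omega$, and put

$$m(t)=\int_{N_t}\big(|\nabla W|^2+1_{\Omega_W}\big),\qquad h(t)=\int_{N_t}|W|^2 .$$

Both $m(\delta/2)$ and $h(\delta/2)$ tend to zero as $n\to\infty$. For $\delta/2\le s<t\le\delta$, take a cut-off $0\le\xi\le1$ with $\xi=1$ on $N_t$, $\xi=0$ outside $N_s$ and $|\nabla\xi|\le(t-s)^{-1}$. Set $T=m(s)-m(t)+(t-s)^{-2}h(s)$.

We use the formula defining $\rho$ also for the pair $\xi W$. Its first component vanishes on $\partial D$, so the $y$-derivative of this component has integral zero. Its second component is nonnegative and vanishes on $\Gamma_0\cup\Gamma_3$. By Green's formula, the mixed term between the two components is a nonnegative integral over $S$. Hence

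$$c\,m(t)\le\int\rho(\xi W)\le\int_{N_t}\rho(W)+CT,$$

and consequently

$$G((1-\xi)W)\le G(W)-\int_{N_t}\rho(W)+CT\le G(W)-c\,m(t)+C'T .$$

If $C'T\le c\,m(t)$ for some $s,t$, the set $\Omega'=\Omega_{(1-\xi)W}$ has the required properties.

Otherwise, for all such $s,t$ and with $\vartheta=C'/(C'+c)<1$,

$$m(t)\le\vartheta\,m(s)+(t-s)^{-2}h(s),\qquad h(t)\le C\,m(s)\big(m(s)+(t-s)^{-2}h(s)\big).$$

The second inequality comes from $\|\xi W\|_0\le C\|\nabla(\xi W)\|_{L^1}$ and the Cauchy–Schwarz inequality. Fix $\lambda\in(\vartheta,1)$ and let $t_j=\delta-\frac\delta2\lambda^{j/2}$. If $\eta>0$ is small enough, these two inequalities carry the bounds

$$m(t_j)\le\eta\lambda^j,\qquad h(t_j)\le\eta^{3/2}\lambda^{2j}$$

from $j$ to $j+1$. For large $n$ the bounds hold at $j=0$. Thus $m(\delta)=0$, and we take $\Omega'=\Omega_W$. ∎

**Remark 4.1.** The pairs constructed in (ii) belong to $\mathcal K^0$. So the improvement does not use the freedom of $p$ on the crest which Definition 2.1 allows.

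## 5. Descent methods and approximation of (P)

We first consider methods which search only near the current shape. Fix $\delta>0$ and, for $F(\Omega)<\infty$, denote the best available decrease by

$$\Delta(\Omega)=F(\Omega)-\inf\{F(\Omega')\mid|\Omega\triangle\Omega'|\le\delta\}.$$

**Theorem 5.1.** *Let $F(\Omega_0)<\infty$, $0<\vartheta\le1$ and*

$$F(\Omega_{n+1})\le F(\Omega_n)-\vartheta\,\Delta(\Omega_n),\qquad n=0,1,\dots$$

*Then $F(\Omega_n)\to0$. Every subsequence has a further subsequence along which $U(\Omega_n)\to U$ in $H^1$ and $|\Omega_n\triangle\Omega_U|\to0$, where $U$ solves the dam problem.*

*Proof:* The costs decrease to some $c\ge0$, and $\Delta(\Omega_n)\to0$. Along a subsequence, $U_n=U(\Omega_n)$ converges to some $U\in\mathcal K$ weakly in $H^1$ and a.e., and $1_{\Omega_n}\rightharpoonup\chi$ weakly-$*$. Clearly $\chi=1$ on $\Omega_U$. We show that $\chi=0$ elsewhere.

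Take $0\le\xi\in C_0^\infty(D)$ with $|\operatorname{supp}\xi|\le\delta$. Apply the map $T_tv=\operatorname{sign}(v)(|v|-t\xi)^+$ to both components of $U_n$. The result lies in $\mathcal K$ and vanishes outside $\Omega_n\setminus\{|U_n|<t\xi\}$. The quadratic terms of $q$ increase by at most $Ct$, and the boundary terms do not change. Since $T_tp_n\rightharpoonup T_tp$ in $H^1$, we obtain

$$0=\lim\Delta(\Omega_n)\ge\int_{\{U=0,\ \xi>0\}}\chi\kappa-Ct-\int Ke\cdot\nabla(T_tp-p).$$

As $t\to0$, $T_tp\rightharpoonup p$ in $H^1$. So $\chi=0$ on $\{U=0,\ \xi>0\}$. As $\xi$ is arbitrary, $\chi=1_{\Omega_U}$, and therefore $|\Omega_n\triangle\Omega_U|\to0$.

By lower semicontinuity, $F(\Omega_U)\le G(U)\le c$. If $|\Omega'\triangle\Omega_U|<\delta$, then $F(\Omega')\ge F(\Omega_n)-\Delta(\Omega_n)$ for large $n$, so $F(\Omega')\ge c$. Thus $\Omega_U$ is a local minimizer of $F$ with value $c$. By Theorem 2.2, $c=0$. Hence $G(U)=0$ and $q(U_n)\to q(U)$, which gives strong convergence. ∎

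The regularized cost can be minimized by a plain gradient method. Let $\nabla G_\varepsilon(U)\in H$ be the gradient with respect to the $H^1$ scalar product.

**Theorem 5.2.** (i) *Fix $0<\varepsilon\le\varepsilon_0$ and any $W_0\in\mathcal A_\varepsilon$. For every sufficiently small step $s>0$, the iterates $W_{n+1}=W_n-s\nabla G_\varepsilon(W_n)$ satisfy*

$$\|W_n-U_\varepsilon\|_1\le C\tau^n\qquad\text{with some }\tau<1 .$$

*In particular, the limit satisfies the state constraint although the iteration does not impose it.*

(ii) *Every sequence $\varepsilon\to0$ has a subsequence along which $U_\varepsilon\to U$ in $H^1$ and $\beta_\varepsilon(U_\varepsilon)\to1_{\Omega_U}$ in $L^2$, where $U$ solves the dam problem.*

*Proof:* (i) For $W\in\mathcal A_\varepsilon$, Lemma 3.1 gives $V\in H$ with $r'_\varepsilon(W)V=r_\varepsilon(W)$ and $\|V\|_1^2\le CG_\varepsilon(W)$. The derivative of $G_\varepsilon$ in the direction $V$ is $2G_\varepsilon(W)$. Hence

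$$\|\nabla G_\varepsilon(W)\|_1^2\ge c\,G_\varepsilon(W)\qquad\forall W\in\mathcal A_\varepsilon .$$

We conclude as in Polyak [22]. Sublevel sets are bounded, and $\nabla G_\varepsilon$ is Lipschitz on bounded sets. For small $s$, therefore,

$$G_\varepsilon(W_{n+1})\le G_\varepsilon(W_n)-\tfrac s2\|\nabla G_\varepsilon(W_n)\|_1^2\le(1-cs/2)\,G_\varepsilon(W_n).$$

The assertion follows from (3.3).

(ii) By Lemma 4.1, a subsequence converges weakly to some $U\in Z_0$. The equations $r_\varepsilon(U_\varepsilon)=0$ and $r(U)=0$ give $\beta_\varepsilon(U_\varepsilon)\rightharpoonup1_{\Omega_U}$. This convergence is strong because $0\le\beta_\varepsilon\le1$. Then $L_0(U_\varepsilon-U^\varepsilon)\to0$ in $L^2$, and Lemma 3.1 applies. ∎

Finally we discretize $(\mathrm P_\varepsilon)$. Let $\mathcal K_{\varepsilon h}\subset\mathcal K_\varepsilon$ be nonempty closed convex sets of finite dimension such that

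* A1. $\operatorname{dist}_{H^1}(W,\mathcal K_{\varepsilon h})\to0$ as $h\to0$, for every $W\in\mathcal K_\varepsilon$.

For a polygonal dam one may take continuous piecewise linear pairs on regular triangulations having $(b(y_2),y_2)$ as a node. The velocities $\nabla^\perp\psi_h$ are then the divergence free elements used in [16]. We call $U_h\in\mathcal K_{\varepsilon h}$ a *discrete stationary point* if (3.1) holds with $w=1$ for all $W\in\mathcal K_{\varepsilon h}$.

**Theorem 5.3.** *Fix $0<\varepsilon\le\varepsilon_0$ and assume A1. There are $h_0>0$ and $C$ such that, for $h\le h_0$, every discrete stationary point satisfies*

$$\|U_h-U_\varepsilon\|_1\le C\operatorname{dist}_{H^1}(U_\varepsilon,\mathcal K_{\varepsilon h}).$$

*Proof:* Put $R(U,W)=\beta_\varepsilon(W)-\beta_\varepsilon(U)-\nabla\beta_\varepsilon(U)\cdot(W-U)$. Since $\nabla\beta_\varepsilon$ has compact support,

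$$|R(U,W)|\le C\min\big(1+|W|,\ |W-U|^2\big).$$

The stationarity of $U_h$ can be written as

$$(5.1)\qquad\big(r_\varepsilon(U_h),r_\varepsilon(U_h)\big)_K\le\big(r_\varepsilon(U_h),\,r_\varepsilon(W_h)-R(U_h,W_h)e\big)_K\qquad\forall W_h\in\mathcal K_{\varepsilon h}.$$

By A1, the first bound on $R$ and (3.3), the discrete stationary points are bounded in $H^1$ as $h\to0$. Let a sequence of them converge to $U\in\mathcal K_\varepsilon$, weakly in $H^1$ and thus strongly in $L^4$. For $W\in\mathcal K_\varepsilon$ take $W_h\to W$ in $H^1$. The right-hand side of (5.1) converges and the left-hand side is lower semicontinuous. So $U$ is $1$-stationary, and $U=U_\varepsilon$ by Theorem 3.1. It follows that $\|U_h-U_\varepsilon\|_{L^4}\to0$, uniformly over the discrete stationary points.

Now let $W_h$ be the best approximation of $U_\varepsilon$. From (3.3), (5.1) and the second bound on $R$,

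$$\|U_h-U_\varepsilon\|_1\le C\|W_h-U_\varepsilon\|_1+C\|W_h-U_h\|_{L^4}\|W_h-U_h\|_1 .$$

The factor $\|W_h-U_h\|_{L^4}$ tends to zero. By the triangle inequality, the last term can be absorbed for small $h$. ∎

## 6. Conclusions

With the energy norm and the integrated seepage constraint, the cost of the optimal control/dual approach has no false local minima among measurable shapes, for any measurable uniformly elliptic permeability. After regularization it has no false stationary points either. For fixed $\varepsilon$ and a sufficiently fine mesh, every discrete stationary point is a quasi-optimal approximation of $U_\varepsilon$.

Several questions are not settled here. For the unregularized cost we treat local minimizers, not stationary points, and the improved shape need not be bounded by a single curve. We prove neither uniqueness of the solution nor the pointwise inequality on the seepage face. The constants in Theorems 5.2 and 5.3 depend on $\varepsilon$ in a way that we have not estimated. The stream function and the count of zeros confine the method to two dimensions.
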